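# Separation-network synthesis with concave costs: a finite rigorous super-structure for sharp separators

Claude

*Autonomous unpublished manuscript*

## Abstract

A rigorous super-structure is known for networks of simple and sharp separators, dividers and mixers when the cost of a separator is proportional to its mass load. The present work removes this restriction. For a fixed ranked list of components and cost-free dividers and mixers, the cost of a separator may be any nondecreasing concave function of its inlet flows that vanishes at zero. Fixed charges and power laws are thus included. With $n$ components, $F$ feed-streams and $P$ multicomponent product-streams, every network can be replaced, at no greater cost, by one with at most $n!\,(F+n(P-1))$ separators. This yields a finite rigorous super-structure that is independent of all numerical data. Exponential growth is unavoidable: for certain composition-dependent costs and four feed-streams, every optimal network has $2^{\Omega(n)}$ separators. If the costs are also homogeneous of degree one, a loopless network with at most $(n-1)(F+n(P-1))$ separators suffices.

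*Keywords:* Process synthesis; Separation network; Rigorous super-structure; Concave cost; Recycling

## 1. Introduction

A global optimum computed on a super-structure solves a separation-network synthesis (SNS) problem only if no better network lies outside that super-structure. Kovács, Ercsey, Friedler and Fan (2000) formalized this requirement and met it for simple and sharp separators with costs proportional to the mass loads. They proved that some optimal network is loopless, and their algorithm SNS-LMSG generates a super-structure containing one. The linear theory was later extended to separators of different classes and to reduced super-structures (Heckl, Kovács, Friedler, Fan & Liu, 2007; Heckl, Friedler & Fan, 2010).

The proof of Kovács et al. (2000) replaces one separator by several parallel ones, which raises the cost when there are economies of scale. Indeed, outside the linear class an optimal network may contain recycling or repeated separators (Kovács, Friedler & Fan, 1993; Kovács, Ercsey, Friedler & Fan, 1998). For pure products, see also Kovács, Ercsey, Friedler and Fan (1999). Interconnected super-structures such as that of Floudas (1987) fix the number of separators in advance, whereas the infinite-dimensional approach of Wilson and Manousiouthakis (2000) admits infinitely many units. For concave costs and multicomponent products, no bound on the necessary number of separators in terms of $n$, $F$ and $P$ alone appears to have been available.

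Such a bound is proved here, together with an exponential lower bound. The reduction of splitting ratios in the proof is related to the bounds on randomization in partially observable decision processes of Montúfar, Ghazi-Zahedi and Ay (2015) and Montúfar and Rauh (2017). Bounding the number of process units by convexity has a precedent for reactors in Feinberg and Ellison (2001). The additional ingredient here is a quantity that decreases along suitably chosen streams even when the network has loops.

## 2. Rigorous super-structure

The class of problems is specified first. The super-structure is then generated, and its size is examined.

### 2.1. Class of SNS problems

The $n\ge2$ components form a fixed ranked list. A stream is a vector $v\in\mathbb R^n_+$, and its mass $|v|$ is the sum of its entries. A separator of type $i$, $1\le i<n$, sends components $1,\dots,i$ of its inlet to its top outlet and the others to its bottom outlet. The two resulting vectors are denoted by $v^{\le i}$ and $v^{>i}$. Nonzero feed-streams $f_1,\dots,f_F$ are given.

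A *network* has finitely many separators $s$, of types $\tau(s)$. Its *sources* are the feed-streams and the separator outlets. Its *destinations* are the separators and the $P$ product-streams. Since dividers and mixers treat all components alike, their effect is described by the fractions $x_{uw}$ of source $u$ sent to destination $w$. The nonnegative flows $y_u$ at the sources and $v_w$ at the destinations satisfy

$$x_{uw}\ge0,\qquad \sum_w x_{uw}=1,\qquad v_w=\sum_u x_{uw}y_u, \tag{1}$$

$$y_{\mathrm{feed}\,k}=f_k,\qquad y_{\mathrm{top}(s)}=v_s^{\le\tau(s)},\qquad y_{\mathrm{bottom}(s)}=v_s^{>\tau(s)}. \tag{2}$$

Arbitrary loops are allowed. The network is *feasible* if its tuple of product-streams belongs to a given set $\Pi$. This covers both exact specifications and inequalities.

**Definition.** A function $g:\mathbb R^n_+\to\mathbb R_+$ is *admissible* if it is concave, nondecreasing in every coordinate, and $g(0)=0$.

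The cost of a network is $\sum_s g_{\tau(s)}(v_s)$, where $g_1,\dots,g_{n-1}$ are admissible. Continuity is not required. Examples are the linear cost $d_i|v|$ and the cost

$$g_i(v)=a_i+d_i|v|^{\gamma_i}\quad(v\ne0),\qquad a_i,d_i\ge0,\quad 0<\gamma_i\le1.$$

The indicator that some member of a given set of components is present is also admissible. Sums, positive multiples and minima of admissible functions are admissible.

Following Kovács et al. (2000), a super-structure is called *rigorous* for a class of problems if, in every instance of the class, no other network improves on what can be obtained from it.

### 2.2. Rigorous super-structure generation for concave costs

Let $\kappa_1=0$ and $\kappa_L=1+L\kappa_{L-1}$, so that $\kappa_2,\kappa_3,\ldots=1,4,17,86,517,\ldots$. Put

$$K=F\kappa_n+n(P-1)\sum_{L=2}^n\kappa_L. \tag{3}$$

The main result is the following.

**Theorem 1.** *For any SNS problem of Section 2.1 and any network, there is a network with the same product-streams, no greater cost, and at most*

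$$K\le n!\,(F+n(P-1))$$

*separators (see Appendix A for the proof).*

The idea is as follows. A stream that a separator does not actually cut can bypass that separator. After all such bypasses are made, each outlet of a separator spans a shorter part of the ranked list than at least one entering stream. Furthermore, if the flows of all sources spanning a given length are held fixed, every other flow is affine in the splitting ratios of those sources. Concavity then limits how many of these ratios need be positive. The first fact limits the distance of a separator from the feed-streams, and the second limits the branching.

The super-structure is generated in three steps.

1. Create $K$ separators of each type.
2. Assign a divider to every source and a mixer to every destination.
3. Link every divider to every mixer.

**Theorem 2.** *This super-structure is rigorous for all SNS problems of Section 2.1 with the given $n$, $F$ and $P$. If, in addition, the problem is feasible, $\Pi$ is closed, and every $g_i(v)$ tends to infinity with $|v|$, then an optimal network exists and one is contained in the super-structure (see Appendix A for the proof).*

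### 2.3. Size of the super-structure

The bound of Theorem 1 cannot be replaced by a polynomial in $n$, $F$ and $P$.

**Theorem 3.** *Let $r\ge1$, $F\ge4$ and $n=6r+2$. There is an SNS problem with $F$ feed-streams, $n/2$ exactly specified product-streams, and admissible composition-dependent costs, for which an optimal network exists and every optimal network has more than $(F-3)(5/4)^r$ separators (see Appendix B for the proof).*

This growth disappears when there are no economies of scale, even if the costs depend nonlinearly on composition.

**Theorem 4.** *Suppose that the admissible costs satisfy $g_i(\lambda v)=\lambda g_i(v)$ for all $\lambda\ge0$. Then every network can be replaced by a loopless network with the same product-streams, no greater cost, mixers only at the product-streams, and at most $(n-1)(F+n(P-1))$ separators (see Appendix A for the proof).*

The case $g_i(v)=d_i|v|$ gives Theorem 1 of Kovács et al. (2000) and its corollary, with a bound on the number of separators added.

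## 3. Mathematical programming model

Let $S$ be the set of the $(n-1)K$ separators generated in Section 2.2. The model, in the variables $x$, $y$ and $v$, is

$$\min\ \sum_{s\in S}g_{\tau(s)}(v_s) \tag{4}$$

subject to (1), (2), nonnegativity of the flows, and the requirement that the product-streams belong to $\Pi$.

An unused separator has zero inlet and costs nothing. By Theorem 2, the optimal value of (4) equals the infimum of the cost over all finite feasible networks. Consequently, any valid lower bound on (4) is a lower bound for the synthesis problem itself.

The model is nonconvex, and no efficient solution method is claimed. Under the hypothesis of Theorem 4, and with polyhedral $\Pi$, it can be replaced by a linear program in the weights of the plans introduced in the proof of that theorem.

## 4. Examples

### 4.1. Example 1

Table 1 gives the bounds for the four problems of Quesada and Grossmann (1995) that were re-examined by Kovács et al. (2000). They hold when the linear costs are replaced by arbitrary admissible costs (Theorem 1) or by homogeneous admissible costs (Theorem 4).

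**Table 1.** Sufficient numbers of separators

| Problem | $n$ | $F$ | $P$ | Theorem 1 | Theorem 4 |
|---|---|---|---|---|---|
| 1 | 3 | 1 | 2 | 19 | 8 |
| 2 | 4 | 3 | 3 | 227 | 33 |
| 3 | 4 | 1 | 2 | 105 | 15 |
| 4 | 6 | 1 | 4 | 11767 | 95 |

### 4.2. Example 2

This example shows the mechanism behind Theorem 3. Eight components form four consecutive two-component blocks $A,B,C,D$, each of which is a product. Feed-stream $k$, $1\le k\le4$, contains $(k/5,\,1-k/5)$ in every block. Feed-streams 1 and 2 are processed by separators 1–5 of Table 2. Feed-streams 4 and 3 take their respective roles in a second copy of these five separators. Separator 6 is common to both copies.

**Table 2.** A network turning four compositions into five

| Separator | Cut | Receives | Inlet masses of $A,B,C,D$ |
|---|---|---|---|
| 1 | $C/D$ | feed-stream 1 | $1,1,1,1$ |
| 2 | $A/B$ | feed-stream 2; top of 3 | $2,4,1,1$ |
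| 3 | $B/C$ | top of 1; half the bottom of 2 | $1,3,\frac32,\frac12$ |
| 4 | $B/C$ | half the bottom of 2 | $0,2,\frac12,\frac12$ |
| 5 | $C/D$ | bottom of 4 | $0,0,\frac12,\frac12$ |
| 6 | $C/D$ | bottoms of both copies of 3 | $0,0,3,1$ |

Block $D$ emerges in five streams, in which its first component has the fractions $1/5$, $2/5$, $1/2$, $3/5$ and $4/5$. Appendix B constructs costs that force this behavior and then repeats it.

## 5. Conclusions

A finite rigorous super-structure has been established for simple and sharp separators with a single ranked list and arbitrary admissible costs. It accounts for all recycling and all repetition of separators. For $F=4$, $P=n/2$ and $n=6r+2$, the worst-case number of separators required lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

The logarithmic gap in the exponent remains open. The costs in Theorem 3 depend on composition and have long descriptions, so a polynomial bound is not excluded for costs depending on the mass load alone. Several ranked lists, nonsharp separators, and costs of dividers and mixers are not covered.

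## Appendix A. Proofs of Theorems 1, 2 and 4

The *support* of a stream is the set of components present in it. If its least and greatest members are $l$ and $h$, the *length* of the stream is $h-l+1$. An *arc* is a pair $(u,w)$ with $x_{uw}y_u\ne0$; it has the support and length of $y_u$. A separator of type $i$ *cuts* a stream that contains both a component $\le i$ and a component $>i$. Let $\sigma$ be the sum of the sizes of the supports of all sources.

Each component $c$ performs a random *walk*. From source $u$ it moves to destination $w$ with probability $x_{uw}$. It stops at a product-stream, and from a separator it moves to the outlet that takes $c$.

Let $y^\circ_{u,c}$ be the expected number of visits to $u$ of the walk started at feed-stream $k$, multiplied by $f_{k,c}$ and summed over $k$. Iterating (1) and (2) from zero shows that $y^\circ$ is their least nonnegative solution. Hence $y^\circ\le y$. Summing the balances shows that in every solution the product-streams add up to $\sum_k f_k$. Thus $y^\circ$ and $y$ give the same product-streams. Moreover, if $y^\circ_{u,c}>0$, the walk of $c$ from $u$ has finite expected duration.

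A network is called *reduced* if $y=y^\circ$, every separator has a nonzero inlet, and every arc entering a separator is cut by it. In a reduced network all sources are nonzero.

**Lemma 1.** *Every network can be turned into a reduced network with the same product-streams, without adding a separator, increasing any entry of an inlet, or increasing $\sigma$.*

**Proof.** Replace $y$ by $y^\circ$. For each nonzero source $u$, take a component of $y_u$ and run its walk from $u$ until it first meets a product-stream or a separator that cuts $y_u$. Let $x'_{uw}$ be the probability that this destination is $w$. It does not depend on the chosen component, because every earlier separator sends all components of $y_u$ to the same outlet. Direct the zero sources to any product-stream.

By the Markov property, the walk of $c$ under $x'$, started at a feed-stream containing $c$, is distributed as a subsequence of its walk under $x$ with the same end. The least solution for $x'$ therefore has no larger flows and the same product-streams.

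If the support of some source has shrunk, $\sigma$ has decreased, and the step is repeated. This can happen only finitely often. When no support shrinks, every arc entering a separator is cut by it. Deleting the separators with zero inlet completes the proof. ∎

Let $F_L$, $O_L$ and $E_L$ be the numbers of feed-streams, separator outlets and arcs of length $L$, respectively.

**Lemma 2.** *Every network can be replaced by a reduced network with the same product-streams and no greater cost, in which, for all $L$,*

$$E_L\le F_L+(L+1)O_L+n(P-1). \tag{A1}$$

**Proof.** By Lemma 1 and monotonicity, there are reduced networks with the same product-streams and no greater cost than the given one. Among them choose one with the least $\sigma$ and, subject to this, the fewest arcs. Suppose that (A1) fails for some $L$. Let $U$ be the set of sources of length $L$.

Open the network at $U$ as follows. Every $u\in U$ emits its present vector $y_u$, the feed-streams outside $U$ emit as before, and a walk is stopped when it arrives at an outlet in $U$. Regard the ratios of the $E_L$ arcs leaving $U$ as a variable vector $\xi$, and keep all other ratios fixed.

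A walk in the opened network uses a variable ratio at most once, in its first step. Hence all separator inlets $v_s(\xi)$, all product-streams, and the vectors $z_u(\xi)$ arriving at the outlets $u\in U$ are affine in $\xi$. They are finite because the original walks have finite expected duration. Their supports lie in the original supports, since no new step has been allowed. At the original value of $\xi$ they equal the original flows, as is seen by breaking each walk at its visits to $U$.

Consider the polytope of all $\xi\ge0$ such that:

- the ratios leaving each $u\in U$ sum to one, which gives $F_L+O_L$ equations;
- $z_u(\xi)=y_u$ for each outlet $u\in U$, which gives at most $L\,O_L$ equations;
- the first $P-1$ product-streams keep their values, which gives $n(P-1)$ equations.

Each of its points satisfies (1) and (2) when the network is closed again. The last product-stream is then unchanged by conservation of mass. The polytope contains the original ratios, and the cost is concave on it, so some vertex has no greater cost. A vertex has no more positive coordinates than there are equations. As (A1) fails, at least one arc has disappeared.

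Pass to the least solution of the balances at this vertex. If all sources retain their supports, the result is a reduced network with the same $\sigma$ and fewer arcs. Otherwise, Lemma 1 gives a reduced network with smaller $\sigma$. Both cases contradict the choice of the network. ∎

**Proof of Theorem 1.** Take the network of Lemma 2. Consider a separator of type $i$ whose top and bottom outlets have lengths $a$ and $b$. It is claimed that

$$\sum_{\alpha\text{ entering it}}\kappa_{\mathrm{length}(\alpha)}\ \ge\ \kappa_{a+1}+\kappa_{b+1}-1\ =\ 1+(a+1)\kappa_a+(b+1)\kappa_b. \tag{A2}$$

Let $l$ and $h$ be the least and greatest components of its inlet, so that $a\le i-l+1$ and $b\le h-i$. Choose entering arcs $\alpha$ containing $l$ and $\alpha'$ containing $h$. Both are cut by the separator. Hence $\alpha$ has length at least $a+1$, and $\alpha'$ has length at least $b+1$. Since $\kappa$ is increasing, (A2) follows if $\alpha\ne\alpha'$.

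If $\alpha=\alpha'$, this arc has length at least $a+b$. By symmetry let $a\ge b$. For $b=1$, (A2) holds because $\kappa_2=1$. For $b\ge2$, it holds because $\kappa_{a+b}\ge\kappa_{a+2}\ge2\kappa_{a+1}$. This proves the claim.

Let $T$ be the number of separators. Each arc enters at most one of them. Summing (A2) and then applying (A1) gives

$$T+\sum_L(L+1)\kappa_LO_L\ \le\ \sum_L\kappa_LE_L\ \le\ \sum_L\kappa_L\bigl(F_L+(L+1)O_L+n(P-1)\bigr).$$

The terms in $O_L$ cancel, and $\sum_L\kappa_LF_L\le F\kappa_n$. Thus $T\le K$.

Finally, $\kappa_L=L!\sum_{j=2}^L1/j!<\frac34L!$. The inequality $\sum_{L\le n}\kappa_L\le n!$ holds for $n=2,3$. For $n\ge4$ it follows by induction from $(n-1)!+\frac34n!\le n!$. Therefore $K\le n!\,(F+n(P-1))$. ∎

**Lemma 3.** *Let $\Pi$ be closed. A sequence of feasible networks with bounded numbers of separators and bounded inlet masses has a subsequence converging to a feasible network. For any admissible costs, the cost of the limit is at most the lower limit of the costs along this subsequence.*

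**Proof.** Pass to a subsequence with the same numbers of separators of each type and with convergent ratios and flows. Equations (1) and (2) and membership in $\Pi$ pass to the limit.

If $v_k\to v$ and $0<\theta<1$, then eventually $v_k\ge\theta v$. For admissible $g$ this gives $g(v_k)\ge g(\theta v)\ge\theta g(v)$. Letting $\theta\to1$ proves the last assertion. ∎

**Proof of Theorem 2.** Every network with at most $K$ separators is obtained from the super-structure by leaving the other separators unused. Theorem 1 therefore proves rigor.

Under the additional hypotheses, choose a sequence of feasible networks with at most $K$ separators whose costs tend to the infimum. Their inlet masses are bounded because their costs are. Lemma 3 gives an optimal network with at most $K$ separators. ∎

**Proof of Theorem 4.** The argument combines the unfolding idea of Kovács et al. (2000) with the standard bound on the support of a basic solution. A *plan* for feed-stream $k$ is a tree of separators fed with $f_k$, in which each separator cuts its inlet and each final stream goes wholly to one product-stream. A plan has at most $n-1$ separators, and there are finitely many plans.

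Send each $f_k$ through the given network as a single parcel, choosing destinations at random according to $x$. Whenever a separator cuts a parcel, record this separation and let the two parts continue independently. Every component performs its walk, so the process ends almost surely. The recorded separations and final destinations form a random plan for each feed-stream. The expected product-streams are those of the given network.

Let $Z_s$ be the sum of all parcels recorded at separator $s$. Then $\mathbb E Z_s\le v_s$. A concave homogeneous function is superadditive. By this fact, Jensen's inequality and monotonicity, the expected total cost of the plans is at most

$$\sum_s\mathbb E\,g_{\tau(s)}(Z_s)\le\sum_sg_{\tau(s)}(\mathbb EZ_s)\le\sum_sg_{\tau(s)}(v_s).$$

Now divide each feed-stream $k$ among its plans $\pi$ in fractions $\lambda_{k\pi}$. The product-streams are linear in $\lambda$, and so is the cost, by homogeneity. Normalizing the fractions and fixing the product-streams requires at most $F+n(P-1)$ equations. The probabilities of the random plans satisfy them at no greater cost than the given network. An optimal vertex of this polytope uses at most $F+n(P-1)$ plans and yields the required network. ∎

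## Appendix B. Step-by-step construction for Theorem 3

An *objective* is a function of the form $\sum_s g_{\tau(s)}(v_s)$ with admissible $g_i$. The construction first imposes several objectives in lexicographic order. The following lemma then combines them into one cost.

**Lemma 4.** *Let $\Pi$ be closed, let $G_1,\dots,G_q$ be objectives, and let $R$ be a feasible network. Suppose that every feasible network with fewer than $N$ separators has a lexicographically greater vector $(G_1,\dots,G_q)$ than $R$. Then there are weights $W_i>0$ such that, under the cost $\sum_s|v_s|+\sum_iW_iG_i$, every such network is strictly more expensive than $R$.*

**Proof.** Let $X_i$ be the set of feasible networks with fewer than $N$ separators and $G_h\le G_h(R)$ for all $h<i$. By hypothesis, $G_i\ge G_i(R)$ on $X_i$ for $i\le q$, and $X_{q+1}$ is empty.

Put $H_{q+1}=\sum_s|v_s|$. By downward induction, $W_i$ will be chosen so that $H_i=W_iG_i+H_{i+1}$ satisfies $H_i>H_i(R)$ on $X_i$. This inequality is vacuous for $i=q+1$.

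If no suitable $W_i$ exists, then for each positive integer $W$ there is $Y_W\in X_i$ with

$$WG_i(Y_W)+H_{i+1}(Y_W)\le WG_i(R)+H_{i+1}(R).$$

It follows that

$$H_{i+1}(Y_W)\le H_{i+1}(R),\qquad G_i(Y_W)\le G_i(R)+H_{i+1}(R)/W.$$

The first inequality bounds the inlet masses. Lemma 3 gives a limit $Y\in X_{i+1}$ with $H_{i+1}(Y)\le H_{i+1}(R)$, contrary to the induction hypothesis. The case $i=1$ proves the lemma. ∎

### B.1. Components and levels

Arrange the $6r+2$ components in consecutive *blocks* of two:

$$A_1,B_1,C_1,\ \dots,\ A_r,B_r,C_r,\ A_{r+1}.$$

Write $e(t)=(t,1-t)$. Feed-stream $k$ contains $e(k/(F+1))$ in every block. There is one product-stream for each block, consisting of the entire supply of that block.

Blocks with subscript $j$ belong to *level* $j$. So do the separators making the cuts $A_j/B_j$, $B_j/C_j$ and $C_j/A_{j+1}$. The first objective, $G_0$, counts the separators with nonzero inlet that cut inside a block, together with those that receive a block of a lower level than their own.

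Consider a reduced feasible network with $G_0=0$. The two components of a block have the same walk. An arc entering level $j$ contains a block of level $j$ and none of a lower level. It therefore comes from a feed-stream or from a separator of level at most $j$. These separators send all blocks from $A_{j+1}$ onward to their bottoms. Hence, in each of their outlets, all those blocks have the same flow vector.

The *inputs* of level 1 are the feed-streams. The inputs of level $j+1$ are the outlets of level $j$ containing no block of level $j$. By the preceding paragraph:

- An input of level $j$ contains the same nonzero vector $m\,e(t)$ in every block from $A_j$ onward. Call $t$ its *value* and $m$ its *weight*.
- For $j\le r$, the inputs of level $j$ go entirely to separators of level $j$.
- These separators receive only inputs of level $j$ and outlets of level $j$.

The *profile* of a level lists the distinct values of its inputs, each with its total weight.

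### B.2. One level

**Lemma 5.** *Let $j\le r$, and let a profile with $N\ge4$ values in $(0,1)$ be given. There are objectives $J_1,\dots,J_5$, charging only separators of level $j$, and a reference arrangement of that level, with the following properties.*

*(a) The reference arrangement delivers $A_j,B_j,C_j$ to their product-streams. The profile it passes to level $j+1$ has $N+\lfloor N/4\rfloor$ values in $(0,1)$.*

*(b) In any reduced feasible network with $G_0=0$ and the given profile at level $j$, the vector $(J_1,\dots,J_5)$ is lexicographically at least that of the reference arrangement. If they are equal, the profile of level $j+1$ is the one in (a).*

**Proof.** Write $A,B,C,D$ for $A_j,B_j,C_j,A_{j+1}$. The later blocks move with $D$. Let $v_A,\dots,v_D$ be the corresponding parts of an inlet.

Let the values be $t_1<\dots<t_N$, with weights $m_1,\dots,m_N$. Group them into consecutive *quadruples*, leaving at most three over. In each quadruple, call the two outer values *helpers* and the two inner values *mains*. The first two values form a *pair*, as do the last two. A leftover value is a main and forms a pair by itself. For a given pair, $(t,m)$ denotes the value and weight of its main, and $(t',m')$ those of its helper, if it has one.

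Choose $\mu>0$ such that $\mu(m+m')<m$ in every pair with a helper. For such a pair put

$$\beta^*=\sqrt{\mu(m+m')/m}\in(0,1).$$

*Reference arrangement.* Each helper enters its own $C/D$-separator, whose top goes to the *shared* $B/C$-separator of the pair. Each main enters its own $A/B$-separator. The fraction $\beta^*$ of the bottom of that separator goes to a *private* $B/C$-separator, and the rest goes to the shared one. For a leftover main, all of it goes to the private one. The top of the shared separator returns to the $A/B$-separator of the pair.

The bottom of each private separator enters its own $C/D$-separator. The bottoms of the two shared separators of a quadruple enter one common $C/D$-separator. Outlets containing only $A$, only $B$ or only $C$ go to the product-streams. The flows are finite because $\beta^*>0$.

All $N$ old values occur at the next level. Each quadruple also supplies a value strictly between its two mains, and this value is new. This proves (a).

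*Auxiliary functions.* For $z\in\mathbb R^2_+$ define

$$\phi(z)=|z|+\sqrt{z_1z_2},\qquad \ell_t(z)=|z|+\frac{(1-t)z_1+tz_2}{2\sqrt{t(1-t)}}.$$

By the inequality of the arithmetic and geometric means, $\ell_t(z)\ge\phi(z)$, with equality exactly when $z$ is proportional to $e(t)$. Let $\phi_M$ and $\phi_H$ be the minima of $\ell_t$ over the mains and over the helpers, respectively.

Choose a threshold $\theta$ between each two consecutive pairs, and put

$$\chi(z)=|z|+\sum_\theta\min\{z_1/\theta,\ z_2/(1-\theta)\}.$$

Define $\chi'$ likewise, with thresholds between consecutive quadruples, treating each leftover value as a group by itself.

All these functions are admissible and homogeneous, hence superadditive. On positive combinations of the vectors $e(t_k)$, the function $\phi$ is additive exactly when one value occurs. The function $\chi$ is additive exactly when all values belong to one pair, and $\chi'$ exactly when they belong to one of its groups.

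*Step 1: the routes.* Objective $J_1$ charges as follows.

| Cut | Charge |
|---|---|
| $A/B$ | $\phi_M(v_C)+\chi(v_A)$ |
| $B/C$ | $\phi_H(v_A)+\phi_M(v_D)+\chi(v_C)$ |
| $C/D$ | $\phi_H(v_B)$ |

Follow blocks $A$ and $C$ of an input together until they are first parted. This must happen, at an $A/B$- or a $B/C$-separator, because they have different product-streams. Let $\lambda_{ks}$ be the weight of value $t_k$ first parted at $s$. Then $\sum_s\lambda_{ks}=m_k$, and at $s$ both $v_A$ and $v_C$ are at least $\sum_k\lambda_{ks}e(t_k)$. The terms $\phi_M(v_C)$ and $\phi_H(v_A)$ therefore total at least $\sum_km_k\phi(e(t_k))$. Equality requires that:

(i) $A$ and $C$ of a main are first parted at $A/B$, and those of a helper at $B/C$.

The same argument for $B$ and $D$ gives the same bound for the terms $\phi_M(v_D)$ and $\phi_H(v_B)$. Equality requires that:

(ii) $B$ and $D$ of a main are first parted at $B/C$, and those of a helper at $C/D$.

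Every portion of $A$ must enter an $A/B$-separator, and every portion of $C$ must enter a $B/C$-separator. Decomposing these flows according to the input from which they originate shows that each of the two $\chi$-sums is at least $\sum_km_k\chi(e(t_k))$. Equality requires that:

(iii) each $A/B$-separator receives $A$ from at most one pair;

(iv) each $B/C$-separator receives $C$ from at most one pair, and no portion of $C$ enters such separators twice.

The reference arrangement attains all four bounds. It thus suffices to consider networks satisfying (i)–(iv). By (i) and (ii), the mains enter only $A/B$-separators and the helpers only $C/D$-separators.

*Step 2: the loops.* Let $J_2$ count the $A/B$-separators with nonzero inlet. By (iii), at least one is needed for each main, and the reference arrangement uses exactly one. Assume equality.

The arcs are now restricted by (i)–(iv) and by the requirement that every entering arc be cut.

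The bottom of an $A/B$-separator contains no $A$, and it contains $B$ and $D$ of a main that have not yet been parted. It therefore goes only to $B/C$-separators. Hence $C/D$-separators receive only helpers and bottoms of $B/C$-separators. Call a $C/D$-separator an *entry* if it receives a helper. By (i), the top of an entry goes only to $B/C$-separators.

An arc entering a $B/C$-separator must contain $A$ or $B$, and also $C$ or $D$. Its source is therefore the bottom of an $A/B$-separator or the top of an entry. Both contain $C$, so every bottom of a $B/C$-separator contains $C$. By (iv), an entry receives only one helper value and no such bottom. Also by (iv), each $B/C$-separator serves only one pair.

Call a $B/C$-separator *shared* if it receives $A$, and *private* otherwise. The top of a private separator is pure $B$ and goes to its product-stream. The top of a shared separator contains both $A$ and $B$. By (iii), it returns to the unique $A/B$-separator of its pair. That separator receives nothing except these tops and its main.

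*Step 3: the splitting ratios.* Let $\beta$ be the fraction of the bottom of a pair's $A/B$-separator that goes to private separators. For a leftover main, $\beta=1$. Otherwise, the mass $b$ of block $B$ entering this $A/B$-separator satisfies

$$b=m+m'+(1-\beta)b.$$

Thus $\beta>0$ and $b=(m+m')/\beta$.

Put $\Lambda=\sum_km_k$. Objective $J_3$ charges $\mu|v_B|$ to each $A/B$-separator and

$$\min\{\Lambda,\ |v_D|+\Lambda\,\mathbf 1[v_A\ne0]\}$$

to each $B/C$-separator. A leftover main contributes a constant. A pair with a helper and $q\ge1$ shared separators contributes

$$q\Lambda+\beta m+\mu(m+m')/\beta.$$

This is minimal exactly when $q=1$ and $\beta=\beta^*$, as in the reference arrangement. Assume equality again.

The bottom of the shared separator then has

$$v_C=(1-\beta)m\,e(t)+m'e(t'),\qquad v_D=(1-\beta)m\,e(t).$$

The private bottoms of the pair have $v_C=v_D$ proportional to $e(t)$, with total weight $\beta m$.

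*Step 4: the permitted mixtures.* Choose $\rho>1$ smaller than the ratio $|v_C|/|v_D|$ of every shared bottom. Choose $\delta>0$ with $1+3\delta/2<\rho$. Objective $J_4$ charges each $C/D$-separator

$$\chi'(v_D)+\min\{\rho|v_D|,\ |v_C|+\delta\phi(v_D)\}.$$

This charge is homogeneous and superadditive. Hence $J_4$ is at least the sum of the charges of the individual entering arcs. By Steps 2 and 3 and homogeneity, that sum is a constant. Equality holds exactly when both terms of the charge are additive at every separator. This is automatic at the entries.

Since $\phi(e(t))\le3/2$, the first expression in the minimum is strictly smaller on shared bottoms, and the second is strictly smaller on private bottoms. Additivity of the minimum thus forbids mixing the two kinds. It also forbids mixing private bottoms of different values. Additivity of $\chi'$ forbids mixing shared bottoms of different quadruples. These conditions are also sufficient for equality, and the reference arrangement meets them. Assume equality.

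*Step 5: the new values.* Let $J_5$ count the $C/D$-separators with nonzero inlet. By Steps 2 and 4, distinct separators are needed for each helper, for the private bottoms of each main, and for the shared bottoms of each quadruple. Thus $J_5\ge N+\lfloor N/4\rfloor$, which is the reference value.

In the case of equality, exactly one separator serves each of these purposes. In particular, the two shared bottoms of each quadruple are mixed completely. The next profile is then that of the reference arrangement. This proves (b). ∎

### B.3. Assembly of the levels

**Proof of Theorem 3.** Start from the profile of the feed-streams, and apply Lemma 5 successively to the levels $1,\dots,r$. Join the reference arrangements, and send the inputs of level $r+1$ to the last product-stream. This gives a feasible network $R$ with $G_0(R)=0$.

The numbers of values in its profiles satisfy $N_1=F$ and $N_{j+1}=N_j+\lfloor N_j/4\rfloor$. Hence $N_{j+1}-3\ge\frac54(N_j-3)$, and

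$$N_{r+1}\ge3+(F-3)(5/4)^r.$$

Order the objectives with $G_0$ first, followed by $J_1,\dots,J_5$ of level 1, then those of level 2, and so on. Let $Y$ be a feasible network whose vector of objectives is lexicographically at most that of $R$. Reduce $Y$ by Lemma 1. This increases neither an objective nor the number of separators.

The reduced network has $G_0=0$. By Lemma 5(b) and induction on the level, it has the same objective values and profiles as $R$. Its last profile has $N_{r+1}$ distinct values, which come from the bottoms of distinct separators. Thus $Y$ has at least $N_{r+1}$ separators.

Lemma 4 now supplies admissible costs under which $R$ is strictly cheaper than every feasible network with fewer than $N_{r+1}$ separators. These costs satisfy $g_i(v)\ge|v|$, so an optimal network exists by Theorem 2. Every optimal network has at least $N_{r+1}$ separators. ∎
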